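\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib,hyperref}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bfmu}{\bm{\mu}}
\newcommand{\bfSigma}{\bm{\Sigma}}
\newcommand{\bfLambda}{\bm{\Lambda}}
\newcommand{\normal}{\mathcal{N}}
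\newcommand{\order}{\mathcal{O}}
\newcommand{\sx}{\mathcal{X}}
\newcommand{\obs}{\mathcal{I}}
\newcommand{\condset}{\mathcal{C}}
\newcommand{\fac}{\mathcal{L}}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\rchol}{rchol}
\DeclareMathOperator{\ichol}{ichol}
\DeclareMathOperator{\var}{Var}

\title{Cholesky decomposition along branches, with a short proof of hierarchical Vecchia sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Filtering of large spatial fields calls for covariance factors that stay sparse under inversion and under conditioning on data. Jurek and Katzfuss showed that the hierarchical Vecchia approximation provides such factors: the Cholesky factors of its prior and posterior covariance and precision matrices share one sparsity pattern, and incomplete Cholesky factorization returns the prior factor exactly. We give a self-contained proof of this result in about one page. On each branch of the hierarchy, the incomplete factorization is an ordinary Cholesky factorization, and dividing two normal densities then identifies its output with the Vecchia approximation. An observation only multiplies this output by a triangular matrix acting on one branch. No Markov properties, fill-in theory, or matrix completions are needed.
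\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction\label{sec:intro}}

Gaussian models for spatial and spatio-temporal data lead to covariance matrices that are far too large to factorize exactly. A common remedy is the approximation of \citet{Vecchia1988}, in which each variable is conditioned on only a few of its predecessors, and which yields a sparse Cholesky factor of the precision matrix \citep[e.g.,][]{Katzfuss2021}. Filtering demands more. The forecast step works with covariances and the update step with precisions, and so both factors should be sparse, before and after data are assimilated.

\citet{Jurek2022} proved that their hierarchical Vecchia (HV) approximation meets this demand. Their main result has three parts (their Propositions 1--3). The covariance and precision factors have a common sparsity pattern; the posterior factors retain it; and the covariance factor is the output of an incomplete Cholesky factorization, an algorithm applied to covariance matrices by \citet{Schafer2021}. The proof translates zeros of the factors into conditional independences. It checks these by case analyses of paths in moral graphs, using the separation criterion in \citet{Lauritzen1996} and results of \citet{Katzfuss2021}. It then computes bivariate marginals by integration, and compares two Cholesky recursions entry by entry. Recent work on filtering still relies on these propositions \citep{Nag2026}, and we know of no other published proof of the whole result.

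The same sparsity patterns are well studied under other names, including homogeneous chordal and trivially perfect. Triangular matrices with such a pattern are closed under inversion \citep{Khare2012,Tuncel2023}, as are the more general block-triangular matrices of \citet{Andersson1993}. \citet[][Thm.~4.4]{Gouveia2025} obtain the maximum-determinant completion of a partial matrix from a generalized Cholesky factor with this pattern. A second proof can be assembled from the literature in four steps: (i) the regression formula for the Vecchia precision factor \citep[][Prop.~1]{Katzfuss2021}; (ii) closure under inversion; (iii) the zero-fill theorem for chordal patterns \citep[e.g.,][]{Paulsen1989}, for the posterior; and (iv) a marginalization or completion argument showing that HV reproduces the exact covariances on the pattern, followed by identification of its factor with the incomplete one. Steps (i) and (ii) are short and settle the prior sparsity. The remaining two parts of the result each require a separate theory or calculation.

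Here, we argue in the opposite direction: we start from the incomplete Cholesky factor, which is sparse by construction, and show that the normal density it defines is the HV density. Of the four steps above, only (ii) remains, and it takes a few lines. For that step we borrow the idea of \citet{Andersson1993} of describing a sparse matrix through its action on subvectors. Our treatment of the posterior uses the idea behind the square-root filter of \citet{Carlson1973}, in which scalar observations multiply the covariance factor by triangular matrices; a batch update of this kind appears in \citet{Jurek2021}. Nested conditioning sets have also been exploited before to share computations \citep[e.g.,][]{Katzfuss2017,Peruzzi2022}.

The propositions below are thus due to \citet{Jurek2022}, whose numbering we keep, and our contribution is their proof. First, a single density calculation gives the normality, the mean, the covariance factor, and the incomplete-Cholesky representation of HV all at once. Second, posterior sparsity is obtained without analyzing any elimination process. Third, the same viewpoint gives a direct proof of the computational cost. We take for granted only the ordinary Cholesky factorization and the basic formulas for normal densities.

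This article proceeds as follows. Section \ref{sec:branches} introduces branches and our only auxiliary result. Section \ref{sec:hv} states the properties of HV, and Section \ref{sec:filter} notes their consequences for non-Gaussian data and filtering. Section \ref{sec:conclusion} gives a summary. The proofs are in Appendix \ref{app:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cholesky factors along branches\label{sec:branches}}

For a positive-definite matrix $\bK$, let $\chol(\bK)$ and $\rchol(\bK)$ be the unique lower- and upper-triangular matrices $\bA$, respectively, with positive diagonal and $\bA\bA^\top=\bK$. Equivalently, $\rchol(\bK)=\bP\chol(\bP\bK\bP)\bP$ for the permutation matrix $\bP$ that reverses the order. By uniqueness,
\begin{equation}
\rchol(\bK^{-1})=\chol(\bK)^{-\top}. \label{eq:rchol}
\end{equation}
Subvectors $\bv_b$ and submatrices $\bA_{b,b}$ list the indices in a set $b$ in increasing order.

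Consider sets $b_1,\ldots,b_n$ with $i\in b_i\subset\{1,\ldots,i\}$ that are nested in the sense that
\begin{equation}
b_j=b_i\cap\{1,\ldots,j\} \qquad\text{whenever } j\in b_i. \label{eq:nested}
\end{equation}
We call these sets \emph{branches}; one can picture $b_i$ as the path from the root of a tree to the node $i$. By \eqref{eq:nested}, the set $c_i=b_i\setminus\{i\}$ is either empty or the branch of its largest element.

Define the sparsity matrix $\bS$ by $\bS_{i,j}=1$ if $j\in b_i$ and $\bS_{i,j}=0$ otherwise. Let $\fac$ be the set of $n\times n$ matrices that have a positive diagonal and vanish wherever $\bS$ does. These matrices are lower triangular and invertible. Condition \eqref{eq:nested} says that the rows of $\bS$ indexed by a branch $b$ consist of a full lower triangle in the columns $b$, and of zeros elsewhere.

The incomplete Cholesky factor $\bL=\ichol(\bK,\bS)$ is zero wherever $\bS$ is. Its other entries are computed row by row, from left to right, by the usual recursion
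\begin{equation}
\bL_{i,j}=\frac{\bK_{i,j}-\sum_{k<j}\bL_{i,k}\bL_{j,k}}{\bL_{j,j}}\quad (j\in c_i),
\qquad
\bL_{i,i}=\Big(\bK_{i,i}-\sum_{k<i}\bL_{i,k}^2\Big)^{1/2}. \label{eq:ichol}
\end{equation}
When $\bS$ is a full lower triangle, this is the standard algorithm for $\chol(\bK)$. For an arbitrary pattern it can break down, because the quantity under the square root need not be positive.

\begin{remark}\label{rem:branch}
Under \eqref{eq:nested}:
\begin{enumerate}
\item For every $\bA\in\fac$, every branch $b$, and every $\bv\in\mathbb{R}^n$,
\begin{equation}
(\bA\bv)_b=\bA_{b,b}\bv_b. \label{eq:local}
\end{equation}
The set $\fac$ is closed under products and inverses, and $(\bA^{-1})_{b,b}=(\bA_{b,b})^{-1}$.
\item For every positive-definite $\bK$, the factor $\bL=\ichol(\bK,\bS)$ exists, belongs to $\fac$, and satisfies $\bL_{b,b}=\chol(\bK_{b,b})$ for every branch $b$.
\end{enumerate}
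\end{remark}

For example, take $n=5$ with $b_4=\{1,2,4\}$ and $b_5=\{1,3,5\}$, which determine the other branches. Then rows $1,2,4$ of $\ichol(\bK,\bS)$ hold the dense Cholesky factor of $\bK_{b_4,b_4}$, and rows $1,3,5$ hold that of $\bK_{b_5,b_5}$. The two factors share their first row.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{HV approximation for Gaussian data\label{sec:hv}}

Let $\bx=(x_1,\ldots,x_n)^\top$ have density $p(\bx)=\normal_n(\bx|\bfmu,\bfSigma)$, with $\bfSigma$ positive definite. The data $\by$ consist of noisy measurements
\begin{equation}
y_i\,|\,\bx\stackrel{ind}{\sim}\normal(x_i,\tau_i^2),\qquad i\in\obs\subset\{1,\ldots,n\}, \label{eq:obs}
\end{equation}
with $\tau_i^2>0$. We denote by $\bH$ the rows $\obs$ of the identity matrix $\bI$, and by $\bR$ the diagonal matrix of the $\tau_i^2$.

\subsection{The HV approximation and its branches}

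We recall the construction of \citet{Jurek2022}. The elements of $\bx$ are split into disjoint sets $\sx_{j_1,\ldots,j_m}$ attached to the nodes of a tree with levels $m=0,\ldots,M$. The root set is $\sx$, and the ancestors of $\sx_{j_1,\ldots,j_m}$ are $\sx,\sx_{j_1},\ldots,\sx_{j_1,\ldots,j_{m-1}}$. The variables are numbered level by level, starting at the root. The conditioning set of $x_i\in\sx_{j_1,\ldots,j_m}$ comprises these ancestors and the earlier variables in its own set,
\[
\condset_i=\sx\cup\sx_{j_1}\cup\cdots\cup\sx_{j_1,\ldots,j_{m-1}}\cup\{x_k\in\sx_{j_1,\ldots,j_m}:k<i\},
\]
where only the last term is present if $m=0$. The HV approximation of $p$ is
\begin{equation}
\hat p(\bx)=\prod_{i=1}^n p(x_i|\,\condset_i). \label{eq:hv}
\end{equation}

From now on, let $c_i=\{j:x_j\in\condset_i\}$ and $b_i=c_i\cup\{i\}$. Read in increasing order, $b_i$ runs through the indices of $\sx$, then those of $\sx_{j_1}$, and so on, until it stops at $i$. Stopping instead at an earlier entry $j$ produces $b_j$. Hence \eqref{eq:nested} holds. This is the only property of the hierarchy that we use.

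\subsection{Sparsity of the prior and posterior factors}

The first proposition describes the two Cholesky factors of the approximate prior.

\begin{proposition}\label{prop:prior}
The density \eqref{eq:hv} equals $\normal_n(\bx|\bfmu,\hat\bfSigma)$ for a positive-definite matrix $\hat\bfSigma$. The factors $\bL=\chol(\hat\bfSigma)$ and $\bU=\rchol(\hat\bfSigma^{-1})$ satisfy:
\begin{enumerate}
\item $\bL\in\fac$ and $\bU^\top\in\fac$; that is, $\bL_{i,j}=\bU_{j,i}=0$ whenever $j\ne i$ and $x_j\notin\condset_i$.
\item $\bU=\bL^{-\top}$.
\end{enumerate}
\end{proposition}

Conditioning on data leaves this pattern intact:

\begin{proposition}\label{prop:posterior}
Let $\bx$ have density $\hat p$, let $\by$ follow \eqref{eq:obs}, and let $\widetilde\bfSigma=\var(\bx|\by)$. Then $\widetilde\bL=\chol(\widetilde\bfSigma)$ and $\widetilde\bU=\rchol(\widetilde\bfSigma^{-1})$ have the sparsity patterns of $\bL$ and $\bU$; that is, $\widetilde\bL\in\fac$ and $\widetilde\bU^\top\in\fac$.
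\end{proposition}

As usual, a sparsity pattern records the entries that vanish for all values of the parameters. An entry that happens to vanish for one particular $\bfSigma$ need not stay zero. For instance, if $x_1$, $x_2$, and $x_3-x_1-x_2$ are independent and $b_3=\{1,2,3\}$, then $\bL_{2,1}=0$, but measuring $x_3$ makes $x_1$ and $x_2$ correlated. The following complement, which none of the other proofs uses, confirms that the four patterns are exactly equal.

\begin{remark}\label{rem:sharp}
For every hierarchy and every $\obs$, there are $\bfSigma$ and $\{\tau_i^2\}$ for which $\bL$, $\bU^\top$, $\widetilde\bL$, and $\widetilde\bU^\top$ are nonzero wherever $\bS$ is.
\end{remark}

\subsection{Computation by incomplete Cholesky factorization}

The factor of $\hat\bfSigma$ can be found directly from the entries of $\bfSigma$ selected by $\bS$:

\begin{proposition}\label{prop:ichol}
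We have $\chol(\hat\bfSigma)=\ichol(\bfSigma,\bS)$.
\end{proposition}

We prove this together with Proposition \ref{prop:prior}. Combined with Remark \ref{rem:branch}, it shows that $\hat\bfSigma_{b,b}=\bL_{b,b}\bL_{b,b}^\top=\bfSigma_{b,b}$ for every branch $b$. The exactness of these marginals, which is an ingredient of the original proof, is thus a by-product here.

Posterior inference in \citet[][Alg.~2]{Jurek2022} consists of the following steps:
\begin{enumerate}
\item $\bL=\ichol(\bfSigma,\bS)$.
\item $\bU=\bL^{-\top}$.
\item $\bfLambda=\bU\bU^\top+\bH^\top\bR^{-1}\bH$.
\item $\widetilde\bU=\rchol(\bfLambda)$.
\item $\widetilde\bL=\widetilde\bU^{-\top}$.
\item $\widetilde\bfmu=\bfmu+\widetilde\bL\widetilde\bL^\top\bH^\top\bR^{-1}(\by-\bH\bfmu)$.
\end{enumerate}
By Proposition \ref{prop:ichol}, Steps 3 and 6 are the standard formulas for the posterior precision and mean under the prior $\hat p$, and so $\hat p(\bx|\by)=\normal_n(\bx|\widetilde\bfmu,\widetilde\bL\widetilde\bL^\top)$.

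\begin{proposition}\label{prop:cost}
If $N\ge1$ and $|\condset_i|\le N$ for all $i$, then Steps 1--6 require $\order(nN^2)$ time and $\order(nN)$ space.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences for non-Gaussian data and filtering\label{sec:filter}}

The Laplace approximation and the filters of \citet{Jurek2022} call Steps 1--6 repeatedly. The former replaces $\by$ and $\bR$ by pseudo-data and pseudo-variances, and the latter replace $\bfmu$ and $\bfSigma$ by forecast moments. Propositions \ref{prop:prior}--\ref{prop:cost} apply to each such call, provided that the pseudo-variances are positive and the forecast covariance is positive definite. The filtering factor then lies in $\fac$ at every time point. Remark \ref{rem:branch} also guarantees that, in exact arithmetic, the incomplete factorization never breaks down along the way.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
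\section{Conclusions\label{sec:conclusion}}

We derived the sparsity, the incomplete-Cholesky representation, and the cost of the HV approximation from the nesting condition \eqref{eq:nested}. Under this condition, each factorization, inversion, and scalar update is a dense operation on a branch. The proofs hold for any conditioning sets that satisfy \eqref{eq:nested}, and so they also cover depth-first orderings and hierarchies with several roots. The proof of Proposition \ref{prop:posterior} applies equally to independent noisy measurements of linear combinations, as long as the variables in each combination lie on one branch.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs\label{app:proofs}}

\begin{proof}[Proof of Remark \ref{rem:branch}]
1. For $j\in b$, row $j$ of $\bA$ is supported on $b_j\subset b$, which gives \eqref{eq:local}. For $\bA,\bB\in\fac$, applying \eqref{eq:local} to the vectors $\bB\bv$ and $\bA^{-1}\bv$ yields
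\[
(\bA\bB\bv)_b=\bA_{b,b}\bB_{b,b}\bv_b,\qquad (\bA^{-1}\bv)_b=(\bA_{b,b})^{-1}\bv_b .
\]
The right-hand sides involve only $\bv_b$. Taking $b=b_i$, we see that the $i$th rows of $\bA\bB$ and $\bA^{-1}$ are supported on $b_i$. Their diagonal entries are $\bA_{i,i}\bB_{i,i}>0$ and $1/\bA_{i,i}>0$.

2. Let $b$ be a branch and $i\in b$. By \eqref{eq:nested}, the entries of row $i$ computed in \eqref{eq:ichol} are exactly those with $j\in b$ and $j\le i$. Terms with $k\notin b$ drop out of the sums, since $\bL_{i,k}=0$. Hence the rows in $b$ refer to no other rows, and on them \eqref{eq:ichol} is the ordinary Cholesky recursion for the positive-definite matrix $\bK_{b,b}$. That recursion succeeds and returns $\chol(\bK_{b,b})$. As every row belongs to a branch, the claim follows.
\end{proof}

\begin{proof}[Proof of Propositions \ref{prop:prior} and \ref{prop:ichol}]
Let $\bL=\ichol(\bfSigma,\bS)\in\fac$, and let $\phi$ be the standard normal density. Fix $\bx\in\mathbb{R}^n$ and put $\bz=\bL^{-1}(\bx-\bfmu)$. For every branch $b$, Remark \ref{rem:branch} gives $\bx_b-\bfmu_b=\bL_{b,b}\bz_b$ and $\bfSigma_{b,b}=\bL_{b,b}\bL_{b,b}^\top$. Since $\bL_{b,b}$ is triangular, the exact marginal density is
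\[
p(\bx_b)=\frac{\exp(-\|\bz_b\|^2/2)}{(2\pi)^{|b|/2}\det\bL_{b,b}}=\prod_{j\in b}\frac{\phi(z_j)}{\bL_{j,j}}.
\]
This applies to $b=b_i$ and to $b=c_i$, with the value one if $c_i$ is empty. Therefore,
\[
\hat p(\bx)=\prod_{i=1}^n\frac{p(\bx_{b_i})}{p(\bx_{c_i})}
=\prod_{i=1}^n\frac{\phi(z_i)}{\bL_{i,i}}
=\normal_n(\bx|\bfmu,\bL\bL^\top).
\]
Thus $\hat\bfSigma=\bL\bL^\top$ and $\chol(\hat\bfSigma)=\bL\in\fac$. Finally, $\bU=\bL^{-\top}$ by \eqref{eq:rchol}, and $\bU^\top=\bL^{-1}\in\fac$ by Remark \ref{rem:branch}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:posterior}]
The observations are independent given $\bx$, and so we may condition on them one at a time. It suffices to show that a single observation $y_i$ turns a prior $\normal_n(\bfm,\bA\bA^\top)$ with $\bA\in\fac$ into a posterior of the same form.

Write $\bx=\bfm+\bA\bz$ with $\bz$ standard normal, and let $b=b_i$. The likelihood involves $\bz$ only through $x_i=m_i+\bA_{i,b}\bz_b$. Given $y_i$, the vector $\bz$ is therefore normal, and its covariance is the identity matrix with the $(b,b)$ block replaced by $\bV=(\bI+\tau_i^{-2}\bA_{i,b}^\top\bA_{i,b})^{-1}$. This covariance equals $\bG\bG^\top$, where $\bG$ is the identity matrix with the same block replaced by $\chol(\bV)$. Because $\bS_{b,b}$ is a full lower triangle, we have $\bG\in\fac$. Hence
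\[
\var(\bx|y_i)=(\bA\bG)(\bA\bG)^\top,\qquad\text{with }\bA\bG\in\fac\text{ by Remark \ref{rem:branch}.}
\]
Starting from $\bA=\bL$, we obtain $\widetilde\bL\in\fac$. By \eqref{eq:rchol} and Remark \ref{rem:branch}, also $\widetilde\bU^\top=\widetilde\bL^{-1}\in\fac$.
\end{proof}

This completes the proof of the main result. It remains to verify the two complementary statements.

\begin{proof}[Proof of Remark \ref{rem:sharp}]
Let $\bB=\bS-\bI$ and $\bfSigma=(\bI-\bB)(\bI-\bB)^\top$. As $\bI-\bB\in\fac$, \eqref{eq:local} gives $\chol(\bfSigma_{b,b})=(\bI-\bB)_{b,b}$ on every branch. So $\bL=\bI-\bB$, by Remark \ref{rem:branch} and Proposition \ref{prop:ichol}. Both this matrix and $\bU^\top=\bI+\bB+\cdots+\bB^{n}$ are nonzero wherever $\bS$ is. As all $\tau_i^2\to\infty$, we have $\widetilde\bfSigma\to\hat\bfSigma$. The Cholesky factor is continuous, and so $\widetilde\bL$ and $\widetilde\bU^\top$ have the same property for large $\tau_i^2$.
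\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
We store a matrix with pattern $\bS$ by rows, in $\order(nN)$ space, and a symmetric matrix by its lower triangle. By \eqref{eq:nested}, entry $(i,j)$ has position $|b_j|$ in row $i$, so it can be accessed in constant time. Each of Steps 1--5 then costs $\order(N^2)$ for each index $i$, as follows.

In Step 1, row $i$ has at most $N+1$ entries, and each sum in \eqref{eq:ichol} has at most $N$ nonzero terms, at known positions. Only entries of $\bfSigma$ within the pattern are read.

In Steps 2 and 5, we invert a matrix $\bA\in\fac$. By Remark \ref{rem:branch}, the stored part of row $i$ of $\bA^{-1}$ is the last row of $(\bA_{b_i,b_i})^{-1}$. It takes one triangular solve of order at most $N+1$.

In Step 3, we add the outer products $\bu_i\bu_i^\top$ of the columns of $\bU$ to the diagonal matrix $\bH^\top\bR^{-1}\bH$. The $i$th product is supported on $b_i\times b_i$, whose lower triangle lies within the pattern.

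In Step 4, we peel off the terms of $\bfLambda=\sum_k\widetilde\bu_k\widetilde\bu_k^\top$, where $\widetilde\bu_k$ is column $k$ of $\widetilde\bU$. For $i=n,\ldots,1$, the remaining matrix is $\sum_{k\le i}\widetilde\bu_k\widetilde\bu_k^\top$, whose $i$th column is $\widetilde\bU_{i,i}\widetilde\bu_i$. Dividing this column by the square root of its $i$th entry gives $\widetilde\bu_i$, and we then subtract $\widetilde\bu_i\widetilde\bu_i^\top$. By Proposition \ref{prop:posterior}, only entries in $b_i\times b_i$ are involved.

Step 6 consists of a fixed number of matrix--vector products, each costing $\order(nN)$. Only a fixed number of matrices and vectors are stored throughout, which gives the bound on space.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
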